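\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\Prefs}{\mathcal P}
\newcommand{\set}[1]{\left\{#1\right\}}

\title{Reciprocity and Non-obvious Manipulability\\ in Shapley--Scarf Housing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Shapley--Scarf housing markets whose agents are partitioned into groups, \citet{demoor2026} show that group rationality (GR), Pareto efficiency (PE), and non-obvious manipulability (NOM) with groups determine a mechanism's best- and worst-case outcomes, called its envelope. It must be the envelope of top trading cycles (TTC) with super-groups. Keeping their setting of strict preferences and deterministic mechanisms, we weaken the hypotheses of this theorem and turn it into an equivalence. We let each agent know the reports of an arbitrary set of agents, and we replace PE by pair efficiency. We replace GR by individual rationality (IR) and \emph{reciprocity}, a condition on the worst cases of two agents that does not refer to the core. We show that a pair-efficient mechanism satisfies IR, reciprocity, and NOM if and only if the agents' information comes from a partition and the mechanism has the envelope of TTC with super-groups. Under full information, this is the characterization of TTC by \citet{ekici2024}. Furthermore, if every profitable misreport must strictly lower the worst case, then IR, PE, and reciprocity leave exactly one mechanism for each partition: TTC within the groups, followed by TTC on the whole market.
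\end{abstract}

\newpage
\section{Introduction}
\label{sec:introduction}

In the housing market of \citet{shapley1974}, each agent owns one house, and houses are exchanged without money. With strict preferences, top trading cycles (TTC) is the only mechanism that is individually rational (IR), Pareto efficient (PE), and strategy-proof \citep{ma1994}. This remains true when PE is relaxed to pair efficiency \citep{ekici2024,ekicisethuraman2024}. A designer who wants another mechanism can turn to non-obvious manipulability (NOM), which forbids only those misreports that improve an agent's best or worst case \citep{troyanmorrill2020}. However, NOM is already implied by IR and efficiency \citep{demoor2026,doi2026}, whereas a coalitional version of it leads back to TTC \citep{doi2026}.

\citet{demoor2026} propose an intermediate condition, NOM with groups. Agents are partitioned, and each computes her best and worst cases given the reports of her own group. They also require group rationality (GR), which guarantees every agent a house at least as good as the one she gets in the core of her group. Their main theorem states that GR, PE, and NOM with groups determine the best and worst cases, or \emph{envelope}, of a mechanism. It is the envelope of \emph{TTC with super-groups}, a class of mechanisms that run TTC on larger and larger unions of groups. The theorem assumes a good deal, since the partition is given and GR writes the TTC allocation of each group into the axioms. When there is one group, GR alone says that the mechanism is TTC. The theorem also gives only a necessary condition.

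Our first results derive both the partition and GR. We start from an arbitrary information structure, in which each agent knows the reports of some set of agents. We introduce \emph{reciprocity}: if agent $i$ knows agent $j$'s report and $i$'s worst case is $j$'s house, then $j$'s worst case is not to keep that house. This condition holds automatically under full information and under no information, and with groups it is weaker than GR. Together with IR, pair efficiency, and the worst-case half of NOM, it forces the information structure to come from a partition (Theorem~\ref{thm:partition}) and the mechanism to satisfy GR (Theorem~\ref{thm:gr}).

We then turn to sufficiency. \citet[Remark~9]{demoor2026} state that a mechanism with the envelope of TTC with super-groups may fail NOM with groups. We show that this cannot happen (Theorem~\ref{thm:converse}). Our main result is the resulting equivalence (Theorem~\ref{thm:main}): a pair-efficient mechanism satisfies IR, reciprocity, and NOM if and only if information comes from a partition and the mechanism has the envelope of TTC with super-groups. It contains the main theorem of \citet{demoor2026} and the uniqueness theorems of \citet{ma1994} and \citet{ekici2024}. We also give a version in which GR is imposed for a given partition and information need not follow that partition, provided that agents in singleton groups know only their own reports (Theorem~\ref{thm:given-gr}).

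Finally, \citet{demoor2026} ask for axioms that distinguish among mechanisms with the same envelope. We require that every profitable misreport \emph{strictly} lower the worst case. With IR, PE, and reciprocity, this leaves one mechanism for each partition, namely TTC within the groups followed by TTC on the whole market (Theorem~\ref{thm:unique}). The requirement is related to risk-avoiding truthfulness \citep{bu2023}, which \citet{hartman2025} study for agents who know some of the other reports. Their notion asks only that a profitable misreport be harmful at some profile.

Several of our ideas have precedents. \citet{ekiciyenmez2026} characterize TTC by strategy-proofness and rationality conditions for individuals and pairs, and they interpret one of these as reciprocity. Their condition restricts realized assignments, while ours restricts worst cases. Our inductions over truncated preferences follow the standard proofs of Ma's theorem \citep[e.g.,][]{svensson1999}; see \citet{coreno2024} for characterizations of TTC that rule out only simple misreports. To exploit pair efficiency, we let one agent rank the houses along a cycle, an idea adapted from \citet{ekici2024} and \citet{ekicisethuraman2024}. Protected core houses, and the path from an agent to an outsider, are due to \citet{demoor2026}.

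Section~\ref{sec:model} presents the model. Section~\ref{sec:reciprocity} introduces reciprocity, Section~\ref{sec:envelope} characterizes the envelope, and Section~\ref{sec:unique} characterizes a single mechanism.

\section{Model}
\label{sec:model}

Let $N=\set{1,\ldots,n}$ be the set of agents and $H$ a set of $n$ houses. An allocation is a bijection $x:N\to H$. The endowment is a fixed allocation $e$, and we write $H_S=\set{e_i\mid i\in S}$ for $S\subseteq N$. Let $\Prefs$ be the set of all strict preferences over $H$, and let $\succeq_i$ be the weak order associated with $\succ_i\,\in\Prefs$. A mechanism $f$ assigns an allocation $f(\succ)$ to each profile $\succ\,\in\Prefs^N$.

We say that an agent \emph{reports the list} $(h,h',\ldots)$ if she ranks these houses at the top in this order, and the remaining houses below them in some fixed way. An agent is \emph{inactive} if she ranks her endowment first.

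An \emph{information structure} is a family $K=(K_i)_{i\in N}$ with $i\in K_i\subseteq N$, where $K_i$ is the set of agents whose reports $i$ knows. Agent $i$'s opportunity set at $\succ$ is
\[
O_i(\succ)=\set{f_i(\succ_{K_i},\tilde\succ_{N\setminus K_i})\mid \tilde\succ_{N\setminus K_i}\in\Prefs^{N\setminus K_i}}.
\]
Let $b_i(\succ'_i;\succ)$ and $w_i(\succ'_i;\succ)$ be the best and worst houses in $O_i(\succ)$ according to $\succ'_i$. We abbreviate $b_i(\succ)=b_i(\succ_i;\succ)$ and $w_i(\succ)=w_i(\succ_i;\succ)$. The mechanism will be clear from the context. Two mechanisms are \emph{envelope-equivalent} under $K$ if they have the same $b_i(\succ)$ and the same $w_i(\succ)$ for all $i$ and $\succ$.

\subsection{Basic Axioms}

\begin{definition}[IR, PE, and pair efficiency]
A mechanism $f$ is IR if $f_i(\succ)\succeq_i e_i$ for all $\succ$ and $i$. It is PE if there are no $\succ$ and no allocation $x\neq f(\succ)$ with $x_i\succeq_i f_i(\succ)$ for all $i$. It is pair efficient if there are no $\succ$, $i$, and $j$ with $f_j(\succ)\succ_i f_i(\succ)$ and $f_i(\succ)\succ_j f_j(\succ)$.
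\end{definition}

\begin{definition}[NOM under $K$]
A mechanism is NOM under $K$ if, for all $\succ$, $i$, and $\succ'_i$,
\[
b_i(\succ)\succeq_i b_i(\succ_i;(\succ'_i,\succ_{-i}))
\quad\text{and}\quad
w_i(\succ)\succeq_i w_i(\succ_i;(\succ'_i,\succ_{-i})).
\]
It is worst-case NOM under $K$ if the second relation always holds.
\end{definition}

We say that $K$ is \emph{induced by} a partition $G$ of $N$ if $K_i=g$ whenever $i\in g\in G$. In this case NOM under $K$ is called \emph{NOM with groups}, and we write $O_i(\succ_g)$, $b_i(\succ_g)$, and $w_i(\succ_g)$ for $i\in g$. For $G=\set{N}$, NOM with groups is strategy-proofness.

\subsection{Group Cores and TTC with Super-groups}

In TTC, each remaining agent points to the owner of her best remaining house. The agents on one cycle receive the houses they point to and leave, and this step is repeated. Whatever the order in which cycles are chosen, the outcome is the unique core allocation, which is IR and PE \citep{shapley1974,roth1977}. TTC is strategy-proof \citep{roth1982}.

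Fix a partition $G$. For $g\in G$, let $c(\succ_g)$ be the TTC allocation of the market with agents $g$ and houses $H_g$.

\begin{definition}[Group Rationality (GR)]
A mechanism $f$ is GR if $f_i(\succ)\succeq_i c_i(\succ_g)$ for all $\succ$, $g\in G$, and $i\in g$.
\end{definition}

Clearly GR implies IR. Whenever $g$ and $\succ_g$ are fixed, we write $c=c(\succ_g)$ and let $C_1,C_2,\ldots$ be the cycles of one run of TTC within $g$, in the order of their removal. For $i\in C_r$, let $\rho(i)=r$ and $D_i=C_1\cup\dots\cup C_{r-1}$. Then $c_i\in H_g\setminus H_{D_i}$ and
\begin{equation}
\label{eq:order}
\set{h\in H_g\mid h\succ_i c_i}\subseteq H_{D_i}.
\end{equation}
We collect some standard consequences.

\begin{lemma}
\label{lem:basic}
Fix $g\in G$ and $\succ_g$.
\begin{enumerate}[label=(\alph*)]
\item If $i,j\in g$ and $c_j\succ_i c_i$, then $\rho(j)<\rho(i)$.
\item If $\succ'_i$ satisfies \eqref{eq:order} for every $i$ with $\rho(i)\le p$, then TTC at $\succ'_g$ can begin with the same cycles $C_1,\ldots,C_p$. In particular, $c(\succ'_g)=c$ if $h\succ'_i c_i$ implies $h\succ_i c_i$ for all $i\in g$ and $h\in H$.
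\item If $x:g\to H_g$ is a bijection and $x_i\succeq_i c_i$ whenever $\rho(i)\le p$, then $x_i=c_i$ whenever $\rho(i)\le p$.
\item A GR mechanism assigns $c$ to $g$ when all agents outside $g$ are inactive. Hence, if $K$ is induced by $G$, it has $w_i(\succ_g)=c_i$ for all $i\in g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:order}, since the owner of $c_j$ lies on $j$'s cycle. For (b), let $r\le p$. Once $C_1,\ldots,C_{r-1}$ have left, each $i\in C_r$ again points to the owner of $c_i$. For (c), let $r\le p$ and suppose that $x=c$ on $C_1,\ldots,C_{r-1}$. Each $i\in C_r$ then has $x_i\in H_g\setminus H_{D_i}$, so \eqref{eq:order} gives $x_i=c_i$. For (d), inactive agents keep their houses by IR, so (c) applies to all cycles.
\end{proof}

The next two definitions are from \citet{demoor2026}.

\begin{definition}[TTC with super-groups]
Let $L$ be a family of nonempty unions of groups with $G\cup\set{N}\subseteq L$. Fix an order of $L$ in which every set comes after its proper subsets. The corresponding TTC with super-groups mechanism runs TTC on each set in turn, using the current holdings as endowments. We call the mechanism with $L=G\cup\set{N}$ two-stage TTC.
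\end{definition}

\begin{definition}[Protected core houses]
Let $P^0=\emptyset$, and obtain $P^{r+1}$ by adding to $P^r$ each $c_j$, $j\in g$, that is $j$'s best house in $H\setminus P^r$. The set of protected core houses is $P=P(\succ_g)=\bigcup_r P^r$.
\end{definition}

Thus $P\subseteq H_g$, and for every $j\in g$,
\begin{equation}
\label{eq:protected}
c_j\in P\iff \set{h\in H\mid h\succ_j c_j}\subseteq P.
\end{equation}
Let $\beta_i=\beta_i(\succ_g)$ be $i$'s best house in $(H\setminus P)\cup\set{c_i}$. If $c_i\in P$, then \eqref{eq:protected} gives $\beta_i=c_i$. Otherwise it gives $\beta_i\notin P$ and $\beta_i\succ_i c_i$. We use the following result of \citet[Theorems~2 and~3; the best case is computed in the proof of Theorem~2]{demoor2026}.

\begin{fact}
\label{fact:envelope}
Let $K$ be induced by $G$. Every TTC with super-groups mechanism is GR and PE, and satisfies
\begin{equation}
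\label{eq:envelope}
b_i(\succ_g)=\beta_i(\succ_g),\quad w_i(\succ_g)=c_i(\succ_g)
\qquad\text{for all $g\in G$, $i\in g$, and $\succ_g$.}
\end{equation}
\end{fact}

\section{Non-obvious Manipulability with Reciprocity}
\label{sec:reciprocity}

We replace GR by a condition that involves only two agents and makes sense for every information structure.

\begin{definition}[Reciprocity]
A mechanism is reciprocal under $K$ if, for all $\succ$, $i\in N$, and $j\in K_i\setminus\set{i}$,
\[
w_i(\succ)=e_j\ \Longrightarrow\ w_j(\succ)\neq e_j.
\]
\end{definition}

For an IR mechanism, this says that if $j$'s house serves as the fallback of an agent who knows $j$'s report, then $j$ is sure to get something better than that house.

\begin{remark}
\label{rmk:reciprocity}
Let $K$ be induced by $G$. Reciprocity holds whenever the members of each group have distinct worst cases. Hence every mechanism is reciprocal if $G=\set{N}$ or all groups are singletons, and GR implies reciprocity by Lemma~\ref{lem:basic}(d). Reciprocity also holds if no agent is ever worse off than she would be with all outsiders inactive, whichever allocation the mechanism chooses in that event. For instance, the no-trade mechanism is IR and reciprocal.
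\end{remark}

\begin{example}
\label{ex:ttc}
Let $G=\set{\set{1,2,3},\set{4}}$. Agent~1 reports $(e_4,e_2,e_1)$, agent~2 reports $(e_1,e_2)$, and agent~3 is inactive. Under standard TTC, agent~1 receives $e_4$ or $e_2$, and she receives $e_2$ when agent~4 is inactive. Agent~2 keeps $e_2$ when agent~4 ranks $e_1$ first. Thus $w_1=w_2=e_2$, and TTC is not reciprocal. Under two-stage TTC, we have $w_1=e_2$ and $w_2=e_1$.
\end{example}

We first show that the axioms force agents to be organized in groups.

\begin{theorem}
\label{thm:partition}
If some mechanism is IR, pair efficient, reciprocal, and worst-case NOM under $K$, then $K$ is induced by a partition.
\end{theorem}
\begin{proof}
IR and pair efficiency imply the following for distinct $i$ and $j$:
\begin{equation}
\label{eq:swap}
\text{if $i$ reports $(e_j,e_i)$ and $j$ reports $(e_i,e_j)$, they swap their endowments.}
\end{equation}
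It suffices to show that the reflexive relation $j\in K_i$ is symmetric, and that $j,k\in K_i$ implies $j\in K_k$ for distinct $i,j,k$.

Suppose that $j\in K_i$ and $i\notin K_j$, and take a profile as in \eqref{eq:swap}. Then $w_i=e_j$. Agent $j$ keeps $e_j$ if $i$ becomes inactive, so $e_j\in O_j$, and IR gives $w_j=e_j$. This contradicts reciprocity.

Next, suppose that $i,j,k$ are distinct, $j,k\in K_i$, and $j\notin K_k$. Let $i$ report $(e_j,e_k,e_i)$, let $k$ report $(e_i,e_k)$, and let $j$ be inactive. Whatever the others report, $j$ keeps $e_j$, so $i$ and $k$ swap by IR and pair efficiency. Hence $w_i=e_k$. Reciprocity and IR then give $O_k=\set{e_i}$.

Now change $j$'s report to $(e_i,e_j)$. Since $j\notin K_k$, agent $k$ still receives $e_i$. Thus $j$ keeps $e_j$, and $i$'s worst case at the new profile is strictly worse than $e_j$. By \eqref{eq:swap} and $j\in K_i$, reporting $(e_j,e_i)$ makes her opportunity set $\set{e_j}$. This contradicts worst-case NOM.
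\end{proof}

Next, we show that each group must be guaranteed its core.

\begin{theorem}
\label{thm:gr}
Let $K$ be induced by $G$. Every mechanism that is IR, pair efficient, reciprocal, and worst-case NOM under $K$ is GR.
\end{theorem}
\begin{proof}
Fix $g$ and $\succ_g$, with core $c$ and cycles $C_1,C_2,\ldots$. We prove the following claim by induction on $r$: if $\succ'_g$ agrees with $\succ_g$ on $C_1\cup\dots\cup C_r$, then $w_i(\succ'_g)=c_i$ for all $i\in C_r$. Taking $\succ'_g\,=\,\succ_g$ then gives GR.

Assume the claim for all indices below $r$, and fix such a profile $\succ'_g$. Write $C=C_r$ and $D=C_1\cup\dots\cup C_{r-1}$. For $T\subseteq C$, obtain $\succ^T_g$ from $\succ'_g$ by letting each $j\in C\setminus T$ report $(c_j,e_j)$, or simply $(e_j)$ if $c_j=e_j$. Thus $\succ^C_g\,=\,\succ'_g$.

We begin with an upper bound. Let $x$ be the outcome when $g$ reports $\succ^T_g$ and all outsiders are inactive. By IR, $x$ maps $g$ onto $H_g$. By the induction hypothesis, $x_j\succeq_j c_j$ for all $j\in D$, so $x=c$ on $D$ by Lemma~\ref{lem:basic}(c). Each $i\in T$ therefore has $x_i\in H_g\setminus H_D$, and \eqref{eq:order} gives
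\begin{equation}
\label{eq:upper}
c_i\succeq_i x_i\succeq_i w_i(\succ^T_g)\qquad\text{for all } i\in T.
\end{equation}
If $C=\set{i}$, then $c_i=e_i$, and the claim follows from IR and \eqref{eq:upper} with $T=C$.

Otherwise, write $C=\set{i_1,\ldots,i_k}$ with $k\geq2$, where $c_{i_s}=e_{i_{s+1}}$ and $i_{k+1}=i_1$. Reciprocity passes guarantees along the cycle:
\begin{equation}
\label{eq:pass}
\text{if $w_{i_s}(\succ^T_g)=c_{i_s}$ and $i_{s+1}\notin T$, then $w_{i_{s+1}}(\succ^T_g)=c_{i_{s+1}}$.}
\end{equation}
Indeed, IR confines the worst case of $i_{s+1}$ to $\set{c_{i_{s+1}},e_{i_{s+1}}}$, and reciprocity excludes $e_{i_{s+1}}$. We now show by induction on $|T|$ that $w_i(\succ^T_g)=c_i$ for all $i\in C$.

First, let $T=\emptyset$. Suppose that $i_1$ deviates to the list $(e_{i_2},e_{i_3},\ldots,e_{i_{k+1}})$, and fix any reports of the outsiders. By IR, she receives $e_{i_s}$ for some $2\le s\le k+1$. If $s\ge3$, then agent $i_{s-1}\neq i_1$ misses her first choice $e_{i_s}$ and keeps $e_{i_{s-1}}$. Under the reported preferences, $i_1$ and $i_{s-1}$ would both gain by exchanging their assignments, which contradicts pair efficiency. Hence the deviation always gives $i_1$ the house $e_{i_2}=c_{i_1}$, which is her first choice in $\succ^\emptyset_g$. Worst-case NOM yields $w_{i_1}(\succ^\emptyset_g)=c_{i_1}$, and \eqref{eq:pass} extends this to all of $C$.

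Second, let $T\neq\emptyset$ and $i\in T$. By the induction on $|T|$, we have $w_i(\succ_g^{T\setminus\set{i}})=c_i$. Agent $i$ ranks $c_i$ first in that profile, so $O_i(\succ_g^{T\setminus\set{i}})=\set{c_i}$. She can reach that profile from $\succ^T_g$ by a misreport, so worst-case NOM gives $w_i(\succ^T_g)\succeq_i c_i$. By \eqref{eq:upper}, equality holds. This is true for every $i\in T$, and \eqref{eq:pass} extends it to $C\setminus T$.

The case $T=C$ proves the claim.
\end{proof}

\section{Characterization of the Envelope}
\label{sec:envelope}

We first bound what an agent can obtain from a GR mechanism by misreporting. The argument also covers joint misreports.

\begin{lemma}
\label{lem:bound}
Let $f$ be GR, and fix $g\in G$ and $\succ_g$. Let $\succ'_g$ agree with $\succ_g$ outside a nonempty set $S\subseteq g$, and let $i$ minimize $\rho$ over $S$. Then $c_i(\succ_g)\succeq_i c_i(\succ'_g)$, and $\beta_i(\succ_g)\succeq_i f_i(\succ'_g,\succ_{-g})$ for every $\succ_{-g}$.
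\end{lemma}
\begin{proof}
Write $c'=c(\succ'_g)$, $P'=P(\succ'_g)$, and $D=D_i$. The agents in $D$ have the same preferences in both profiles, so $c'=c$ on $D$ by Lemma~\ref{lem:basic}(b). Hence $c'_i\in H_g\setminus H_D$, and $c_i\succeq_i c'_i$ by \eqref{eq:order}.

For $j\in D$, a house that $j$ prefers to $c_j$ either belongs to an earlier cycle or lies outside $H_g$. In the latter case it is in neither $P$ nor $P'$. Applying \eqref{eq:protected} to $C_1,C_2,\ldots$ in turn, we obtain $P'\cap H_D=P\cap H_D$.

Let $x=f(\succ'_g,\succ_{-g})$. We have $x_j=c'_j$ whenever $c'_j\in P'$, by induction on the construction of $P'$. Indeed, every house that $j$ ranks above $c'_j$ entered $P'$ earlier and so goes to another agent, and GR then leaves only $c'_j$ for $j$.

Now suppose that $h\succ_i\beta_i$. Then $h\in P$ and $h\succ_i c_i$, so $h\in H_D$ by \eqref{eq:order}. Thus $h=c'_j\in P'$ for some $j\in D$. This agent receives $h$, so $x_i\neq h$.
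\end{proof}

The next theorem shows that the envelope implies the incentive condition, with no efficiency assumption.

\begin{theorem}
\label{thm:converse}
Let $K$ be induced by $G$. Every mechanism that satisfies \eqref{eq:envelope} is GR, reciprocal, and NOM with groups. Moreover, whenever some members of one group misreport jointly, at least one of them improves neither her best case nor her worst case.
\end{theorem}
\begin{proof}
The equality $w_i(\succ_g)=c_i(\succ_g)$ gives GR, and hence reciprocity. Let $S$, $\succ'_g$, and $i$ be as in Lemma~\ref{lem:bound}. According to $\succ_i$, no house in $O_i(\succ'_g)$ is better than $\beta_i(\succ_g)=b_i(\succ_g)$. Also, $O_i(\succ'_g)$ contains $c_i(\succ'_g)$, which is no better than $c_i(\succ_g)=w_i(\succ_g)$. Thus $i$ improves neither case. For $|S|=1$, this is NOM with groups.
\end{proof}

It remains to identify the best case. The trade that gives $\beta_i$ to agent $i$ may involve many agents, while pair efficiency concerns only two. We show that a suitable report forces this trade nevertheless.

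\begin{lemma}
\label{lem:force}
Let $f$ be GR and pair efficient. For all $g\in G$, $\succ_g$, and $i\in g$, there exist $\succ'_i$ and $\succ_{-g}$ such that $f_i(\succ'_i,\succ_{g\setminus\set{i}},\succ_{-g})=\beta_i(\succ_g)$.
\end{lemma}
\begin{proof}
If $c_i\in P$, then $\beta_i=c_i$ and Lemma~\ref{lem:basic}(d) applies. Assume that $c_i\notin P$.

Let $a_0=i$. As long as $\beta_{a_r}\in H_g$, let $a_{r+1}\in g$ be the agent with $c_{a_{r+1}}=\beta_{a_r}$. Inductively $c_{a_r}\notin P$, so $\beta_{a_r}\notin P$ and $\beta_{a_r}\succ_{a_r}c_{a_r}$. By Lemma~\ref{lem:basic}(a), $\rho$ strictly decreases along this path. The path therefore stops at an agent $a_m$ with $\beta_{a_m}=e_t$ for some $t\notin g$. Put
\[
a_{m+1}=t,\qquad h_r=\beta_{a_r}\ \ (0\le r\le m),\qquad h_{m+1}=c_i.
\]
The houses $h_0,\ldots,h_{m+1}$ are distinct.

Let $\succ'_i$ be the list $(h_0,h_1,\ldots,h_{m+1})$. Let $t$ report $(c_i,e_t)$, and let all other outsiders be inactive. Denote the outcome by $x$. Since $h_0,\ldots,h_{m-1}\in H_{D_i}$ and $h_m\notin H_g$, the report $\succ'_i$ satisfies \eqref{eq:order}. By Lemma~\ref{lem:basic}(b), the core of $g$ is still $c$, with the same order of cycles.

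Let $y$ be the allocation that equals $c$ on $g$ and $e$ outside $g$. By GR, every agent weakly prefers $x$ to $y$ under the reported preferences. Define a permutation $\sigma$ of $N$ by $x_j=y_{\sigma(j)}$. It fixes the inactive outsiders, and $\sigma(t)\in\set{t,i}$. If $j$ and $\sigma(j)$ are distinct members of $g$, then $\rho(\sigma(j))<\rho(j)$ by Lemma~\ref{lem:basic}(a). Hence no nontrivial cycle of $\sigma$ lies within $g$. It follows that $\sigma$ has at most one nontrivial cycle, and such a cycle contains both $t$ and $i=\sigma(t)$.

By GR, $x_i=h_r$ for some $r$. Suppose that $r\ge1$. We claim that $\sigma$ fixes $a_r$. If $r=m+1$, then $\sigma(i)=i$, so $\sigma$ is the identity. If $r=m$, the nontrivial cycle consists of $i$ and $t$ only. If $r<m$, it runs from $i$ through $a_{r+1}$ to $t$, and each of its members $j\neq i,t$ has $\rho(j)\le\rho(a_{r+1})<\rho(a_r)$. This proves the claim.

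Thus $x_{a_r}=y_{a_r}=h_{r-1}$. Agent $a_r$ ranks $h_r$ above $h_{r-1}$, while $i$ holds $h_r$ and ranks $h_{r-1}$ above it. This contradicts pair efficiency. Hence $x_i=h_0=\beta_i$.
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{thm:main}
Let $K$ be any information structure, and let $f$ be a pair-efficient mechanism. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $f$ is IR, reciprocal, and NOM under $K$.
\item $K$ is induced by a partition $G$, and $f$ is GR and NOM with groups.
\item $K$ is induced by a partition $G$, and $f$ is envelope-equivalent to every TTC with super-groups mechanism for $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:partition} and~\ref{thm:gr} show that (i) implies (ii).

Assume (ii). Lemma~\ref{lem:basic}(d) gives $w_i(\succ_g)=c_i(\succ_g)$. Lemma~\ref{lem:bound}, with $S=\set{i}$ and $\succ'_g\,=\,\succ_g$, gives $\beta_i(\succ_g)\succeq_i b_i(\succ_g)$. By Lemma~\ref{lem:force}, some report puts $\beta_i(\succ_g)$ in $i$'s opportunity set, so NOM with groups gives $b_i(\succ_g)\succeq_i\beta_i(\succ_g)$. Thus $f$ satisfies \eqref{eq:envelope}, and (iii) follows from Fact~\ref{fact:envelope}.

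Finally, (iii) implies (i) by Fact~\ref{fact:envelope} and Theorem~\ref{thm:converse}.
\end{proof}

\begin{remark}
Theorem~4 of \citet{demoor2026} is the implication from (ii) to (iii) for PE mechanisms. If $K_i=N$ for all $i$, then (i) says that $f$ is IR and strategy-proof, and (iii) says that $f$ is TTC. This is the theorem of \citet{ekici2024}, which contains that of \citet{ma1994}.
\end{remark}

\begin{remark}
\label{rmk:independence}
None of the four axioms can be dropped from the implication from (i) to (iii). For the partition of Example~\ref{ex:ttc}, each mechanism below satisfies the other three axioms and violates \eqref{eq:envelope}.
\begin{itemize}
\item Without reciprocity: standard TTC, by Example~\ref{ex:ttc}.
\item Without pair efficiency: TTC within each group, with no further trade. It is GR and strategy-proof, but no best case is an outside house.
\item Without IR: two-stage TTC run from an endowment other than $e$. Its worst cases are distinct within each group, so it is reciprocal. It is not IR, whereas \eqref{eq:envelope} implies IR.
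\item Without NOM: serial dictatorship over the allocations that meet the GR bounds, with agent~3 choosing first. Let agents 1, 2, and 3 report $(e_2,e_3,e_1)$, $(e_4,e_2)$, and $(e_4,e_3)$. Then $\beta_1=e_2$. By IR, agent~1 can receive $e_2$ only in the allocation $(e_2,e_4,e_3,e_1)$. Whenever this allocation meets the GR bounds, so does $(e_3,e_2,e_4,e_1)$, which agent~3 prefers. Hence agent~1 never receives $\beta_1$.
\end{itemize}
\end{remark}

A designer may instead impose GR for given groups, such as hospitals, while information follows a different pattern. The same lemmas give an equivalence in this case.

\begin{theorem}
\label{thm:given-gr}
Let $G$ be a partition, and let $K$ be an information structure with $K_i=\set{i}$ whenever $\set{i}\in G$. A GR and pair-efficient mechanism is NOM under $K$ if and only if $K_i\subseteq g$ for all $i\in g\in G$ and the mechanism is envelope-equivalent under $K$ to every TTC with super-groups mechanism for $G$.
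\end{theorem}
\begin{proof}
Suppose that $i\in g$ and $t\in K_i\setminus g$. By assumption, there is an agent $j\in g\setminus\set{i}$. Let $i$, $j$, and $t$ report $(e_t,e_j,e_i)$, $(e_i,e_j)$, and $(e_i,e_t)$, respectively. GR gives $e_i$ to $j$, so $t$ keeps $e_t$. Thus $i$'s worst case is strictly worse than $e_t$. By \eqref{eq:swap}, she obtains $e_t$ for sure by reporting $(e_t,e_i)$, so NOM fails.

Now let $K_i\subseteq g$ for all $i\in g\in G$. Fix $i\in g$ and $\succ_{K_i}$. As $\succ_g$ ranges over the extensions of $\succ_{K_i}$, let $\overline\beta$ be $i$'s best value of $\beta_i(\succ_g)$ and $\underline c$ her worst value of $c_i(\succ_g)$. Her opportunity set under $K$ is the union, over these extensions, of her opportunity sets under the structure induced by $G$. Hence TTC with super-groups has best case $\overline\beta$, and every GR mechanism has worst case $\underline c$.

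By Lemmas~\ref{lem:basic}(d) and~\ref{lem:bound}, every report of $i$ can result in a house no better than $\underline c$. So no misreport improves her worst case. By Lemmas~\ref{lem:bound} and~\ref{lem:force}, $\overline\beta$ is the best house that any of her reports can yield. So no misreport improves her best case if and only if her truthful best case is $\overline\beta$.
\end{proof}

\section{Characterization of Two-stage TTC}
\label{sec:unique}

At any single profile, NOM with groups adds nothing to GR and PE.

\begin{remark}
Let $n\ge3$, and consider two-stage TTC. Suppose that $c_i\notin P$, and take the path $a_0,\ldots,a_m,t$ from the proof of Lemma~\ref{lem:force}. Let $g$ report truthfully, let $t$ rank $c_i$ first, and let the other outsiders be inactive. In the second stage, the inactive agents and the holders of protected houses leave without trading, and the path then closes into a cycle. Since $t$ has at least two such reports, $i$ obtains $\beta_i$ at two or more profiles. Now replace the outcome at any one profile by any efficient allocation that meets the GR bounds. By Lemmas~\ref{lem:basic}(d) and~\ref{lem:bound}, the envelope is unchanged. By Theorem~\ref{thm:converse}, the new mechanism is NOM with groups.
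\end{remark}

This freedom disappears when the worst-case comparison is made strict for profitable misreports.

\begin{definition}[Strict worst-case NOM]
A mechanism $f$ is strictly worst-case NOM under $K$ if, for all $\succ$, $i$, and $\succ'_i$,
\[
f_i(\succ'_i,\succ_{-i})\succ_i f_i(\succ)
\ \Longrightarrow\
w_i(\succ)\succ_i w_i(\succ_i;(\succ'_i,\succ_{-i})).
\]
\end{definition}

Every strategy-proof mechanism satisfies this condition. The condition in turn implies worst-case NOM, because a misreport that raises the worst case is profitable at a profile where the truthful worst case occurs.

\begin{theorem}
\label{thm:unique}
Let $K$ be any information structure. A mechanism $f$ is IR, PE, reciprocal, and strictly worst-case NOM under $K$ if and only if $K$ is induced by a partition $G$ and $f$ is two-stage TTC for $G$.
\end{theorem}
\begin{proof}
Two-stage TTC is GR and PE, and hence IR and reciprocal. Suppose that a misreport $\succ'_i$ of agent $i\in g$ does not lower her worst case $c_i$. Let $c'=c(\succ'_i,\succ_{g\setminus\set{i}})$. The house $c'_i$ lies in her new opportunity set, so $c'_i\succeq_i c_i$. Lemma~\ref{lem:bound} then gives $c'_i=c_i$. By Lemma~\ref{lem:basic}(b), both $c$ and $c'$ equal the core of $g$ when $i$ ranks this house first. The second stage therefore starts from the same holdings under both reports. Since TTC is strategy-proof, the misreport is not profitable.

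Conversely, let $f$ satisfy the axioms. By Theorems~\ref{thm:partition} and~\ref{thm:gr}, $K$ is induced by a partition $G$ and $f$ is GR. Fix $\succ$. Let $y$ be the allocation formed by the group cores, and let $z$ be the outcome of TTC from $y$, with cycles $Z_1,Z_2,\ldots$ in the order of their removal. We must show that $f(\succ)=z$.

For $T\subseteq N$, obtain $\succ^T$ from $\succ$ by letting each $j\notin T$ report $(z_j,y_j)$, or simply $(y_j)$ if $z_j=y_j$. Since $z_j\succeq_j y_j$, Lemma~\ref{lem:basic}(b) shows that the group cores at $\succ^T$ are still given by $y$. Hence
\begin{equation}
\label{eq:two}
w_i(\succ^T)=y_i\ \text{ for all } i,
\qquad
O_j(\succ^T)\subseteq\set{z_j,y_j}\ \text{ for all } j\notin T.
\end{equation}
We prove that $f(\succ^T)=z$ by induction on $|T|$. Assume this for all smaller sets, and write $x=f(\succ^T)$.

An agent $i\in T$ can move from $\succ^T$ to $\succ^{T\setminus\set{i}}$ by a misreport, and she then receives $z_i$. By \eqref{eq:two}, this misreport does not lower her worst case. It is therefore not profitable, so $x_i\succeq_i z_i$.

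We now show that $x=z$ on each cycle in turn. Suppose that this holds on $Z_1,\ldots,Z_{r-1}$. For $i\in Z_r\cap T$, the house $z_i$ is her best among those not assigned to the earlier cycles, so $x_i=z_i$. If $x_i=z_i=y_j$ for some $j\notin T$ with $j\neq i$, then \eqref{eq:two} gives $x_j=z_j$. Thus, if $Z_r$ meets $T$, going around the cycle shows that $x=z$ on $Z_r$. If $Z_r$ does not meet $T$, then by \eqref{eq:two} its members receive exactly the houses $\set{y_j\mid j\in Z_r}$. The allocation $z$ distributes the same houses so that each member gets her reported first choice, and PE gives $x=z$ on $Z_r$.

Hence $x=z$. The case $T=N$ gives $f(\succ)=z$.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:unique}, PE cannot be relaxed to pair efficiency. Let $n\ge3$ and let all groups be singletons. Modify TTC so that nobody trades whenever each agent $i$ ranks $e_{i+1}$ first and $e_i$ second, with indices modulo $n$. This mechanism is IR, pair efficient, and reciprocal. A misreport can be profitable only at such a profile, and it must rank some house $h\neq e_{i+1}$ above $e_i$. Agent $i$ then receives $h$ if its owner ranks $e_i$ first and all other agents are inactive. The misreport therefore strictly lowers her worst case.
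\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Among pair-efficient mechanisms, IR, reciprocity, and NOM hold exactly when information comes from a partition and the envelope is that of TTC with super-groups. The groups and their core guarantees are thus consequences of the axioms, and the envelope is enough to ensure NOM with groups. With PE and the strict form of worst-case NOM, IR and reciprocity determine the whole mechanism.

Several questions remain. Example~\ref{ex:ttc} shows that other envelopes appear once reciprocity is dropped, and we do not know how to describe all of them. Our proofs also use the full domain of strict preferences and allow cycles of any length. Indifferences and limits on cycle length would require different arguments.

\begin{thebibliography}{99}

\bibitem[Bu et~al.(2023)]{bu2023}
Bu, X., J.~Song, and B.~Tao (2023): ``On existence of truthful fair cake cutting mechanisms,'' \emph{Artificial Intelligence}, 319, 103904.

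\bibitem[Coreno and Feng(2024)]{coreno2024}
Coreno, J. and D.~Feng (2024): ``Axioms for top trading cycles in multi-object reallocation,'' arXiv:2404.04822.

\bibitem[Demoor et~al.(2026)]{demoor2026}
Demoor, L., M.~Jan\'e-Ballar\'in, P.~Nunn, S.~Pramanik, A.~Pr\'evotat, and M.~Yokoo (2026): ``Non-obvious manipulability with groups in Shapley--Scarf housing markets,'' arXiv:2608.15631.

\bibitem[Doi et~al.(2026)]{doi2026}
Doi, R., K.~Ikeda, and K.~Nakamura (2026): ``Obvious group manipulations and top trading cycles,'' arXiv:2611.13469.

\bibitem[Ekici(2024)]{ekici2024}
Ekici, \"O. (2024): ``Pair-efficient reallocation of indivisible objects,'' \emph{Theoretical Economics}, 19, 551--564.

\bibitem[Ekici and Sethuraman(2024)]{ekicisethuraman2024}
Ekici, \"O. and J.~Sethuraman (2024): ``Characterizing the TTC rule via pair-efficiency: A short proof,'' \emph{Economics Letters}, 234, 111459.

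\bibitem[Ekici and Yenmez(2026)]{ekiciyenmez2026}
Ekici, \"O. and M.~B. Yenmez (2026): ``Minimally rational reallocation of objects,'' arXiv:2609.28174.

\bibitem[Hartman et~al.(2025)]{hartman2025}
Hartman, E., E.~Segal-Halevi, and B.~Tao (2025): ``It's not all black and white: Degree of truthfulness for risk-avoiding agents,'' arXiv:2502.18805.

\bibitem[Ma(1994)]{ma1994}
Ma, J. (1994): ``Strategy-proofness and the strict core in a market with indivisibilities,'' \emph{International Journal of Game Theory}, 23, 75--83.

\bibitem[Roth(1982)]{roth1982}
Roth, A.~E. (1982): ``Incentive compatibility in a market with indivisible goods,'' \emph{Economics Letters}, 9, 127--132.

\bibitem[Roth and Postlewaite(1977)]{roth1977}
Roth, A.~E. and A.~Postlewaite (1977): ``Weak versus strong domination in a market with indivisible goods,'' \emph{Journal of Mathematical Economics}, 4, 131--137.

\bibitem[Shapley and Scarf(1974)]{shapley1974}
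Shapley, L. and H.~Scarf (1974): ``On cores and indivisibility,'' \emph{Journal of Mathematical Economics}, 1, 23--37.

\bibitem[Svensson(1999)]{svensson1999}
Svensson, L.-G. (1999): ``Strategy-proof allocation of indivisible goods,'' \emph{Social Choice and Welfare}, 16, 557--567.

\bibitem[Troyan and Morrill(2020)]{troyanmorrill2020}
Troyan, P. and T.~Morrill (2020): ``Obvious manipulations,'' \emph{Journal of Economic Theory}, 185, 104970.

\end{thebibliography}
\end{document}
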